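\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsq}{\boldsymbol{q}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bskappa}{\boldsymbol{\kappa}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cs}{\mathcal{S}}
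\newcommand{\cv}{\mathcal{V}}
\newcommand{\cw}{\mathcal{W}}

\title{Exact convergence rates of randomized nets on oblique jumps and kinks using median-of-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the median of randomized digital nets converges when the integrand has a jump or a kink along an oblique hyperplane. For a singularity of order $\alpha$ in dimension $s$, mixed smoothness suggests the error $n^{-1/2-(\alpha+1/2)/s}$, and no linear rule does better in mean square over hyperplanes. We prove that the median is faster by a power of $n$, in every direction, once $s\ge3$. Errors are averaged over the offset of the hyperplane. For almost every direction and a fixed, sufficiently large number of replicates we find the exact exponent. It is obtained by replacing $s$ with a number of size $(2-\log_2e)s+O(1)\approx0.557s$. The results hold for linearly scrambled nets and for completely random designs.
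\end{abstract}

\section{Introduction}

The median of independent randomized quasi-Monte Carlo estimates can be far more accurate than their mean \cite{GSM,PO1,PO2}. Pan \cite{Pan} showed that the median of randomized base-2 nets with $n$ points attains almost the optimal root mean squared error (RMSE) in several spaces of dominating mixed smoothness, without being told the space. Later work gives dimension-independent bounds \cite{PanDim} and covers Haar wavelet spaces \cite{YZP}. In these results the rate is read off from the smoothness of the integrand.

One test function in \cite{Pan} is a piecewise polynomial on $[0,1]$ with a kink of order $\alpha$ at $1/3$. Its observed rate identifies its smoothness, and Pan suggests that the algorithm might be used in this way to select a function space after the fact. We ask what happens when the kink is placed along a hyperplane, as in
$$(\bsa\cdot\bsx-b)_+^\alpha,\qquad \bsx\in[0,1]^s.$$
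The case $\alpha=0$ is the indicator of a half-space.

There is an obvious guess. The Sobolev smoothness $\alpha+1/2$ has to be shared among $s$ coordinates, which suggests an RMSE of order $n^{-\gamma_0}$ with
$$\gamma_0=\frac12+\frac{\alpha+1/2}{s}.$$
For indicators this is the bound of He and Wang \cite{HW} for scrambled nets; see \cite{Liu} for later work on discontinuous integrands. It is also the exponent in Alexander's lower bound for half-space discrepancy \cite{Alex,BCT,CMS}. In mean square over $(\bsa,b)$, no linear rule can improve on it, whatever its nodes, weights and randomization.

The guess is wrong for the median. When $s\ge3$ it gains a power of $n$ uniformly in $\bsa$, so on this family it outperforms every linear rule. For almost every $\bsa$, its RMSE averaged over $b$ is $n^{-\gamma_*+o(1)}$, where
$$\gamma_*=\frac12+\frac{\alpha+1/2}{s_*},\qquad 1+hs\le s_*<s,\qquad s_*\le hs+C_\alpha,$$
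and $h=2-\log_2e=0.5573\ldots$. The exponent is given by a variational formula that does not involve the net. The upper bound allows any number of replicates above a constant, including the choice in \cite{Pan}. The lower bound is for a fixed number.

The constant $h$ is the entropy per binary digit of the Walsh spectrum of a sinusoid. At resolution $2^{-L}$, a function of $\bsa\cdot\bsx$ is made of about $2^L$ plane waves. Each typically occupies $2^{hsL}$ of the $2^{sL}$ available Walsh frequencies, and $1+hs<s$ exactly when $s\ge3$. The median profits from this sparsity. The trigonometric products involved are familiar from the study of sums of digits \cite{Bour,FM}. Our lower bound borrows the random coding argument \cite{Shan} and the idea of counting with multiplicative martingales \cite{KP}. We know of no earlier application of these tools to the median of nets.

Section~\ref{sec:back} collects background, including the bound for linear rules. Section~\ref{sec:rate} has the main results: Subsection~\ref{subsec:all} treats arbitrary directions and polytopes, Subsection~\ref{subsec:ae} finds the exact exponent, and Subsection~\ref{subsec:rat} shows that rational directions gain already in the plane. Section~\ref{sec:ex} gives explicit examples and Section~\ref{sec:disc} lists what remains open.

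\section{Background and notation}\label{sec:back}

We write $\natu_0=\{0,1,\dots\}$, $\ints_{<N}=\{0,\dots,N-1\}$ and $\{y\}$ for the fractional part of $y$. The notation $A\lesssim B$ means $A\le CB$, where $C$ does not depend on the growing parameters $m,L,M$. The binary digits of $k\in\natu_0$ are defined by $k=\sum_{\ell\ge1}\vec k(\ell)2^{\ell-1}$, and those of $x\in[0,1)$ by $x=\sum_{\ell\ge1}\vec x(\ell)2^{-\ell}$. The position of the leading nonzero digit of $k$ is $\lceil k\rceil$, with $\lceil0\rceil=0$, and $\lceil\bsk\rceil$ is taken componentwise. Digitwise addition modulo 2 is $\oplus$.

\subsection{Digital nets and randomization}

We use the setting of \cite{Pan} with infinite precision. For $n=2^m$, the points $\bsx_0,\dots,\bsx_{n-1}$ have digits $\vec x_{ij}=C_j\vec i+\vec D_j\bmod2$. Here $C_j\in\{0,1\}^{\infty\times m}$, and the shift $D$ is uniform on $[0,1)^s$ and independent of the $C_j$. In a \emph{completely random design} the entries of the $C_j$ are independent fair bits. In \emph{random linear scrambling}, $C_j=M_j\mathcal C_j$. The fixed matrices $\mathcal C_j$ generate a $(t,m,s)$-net with $t$ bounded in $m$, and the $M_j$ are lower triangular with unit diagonal and independent fair bits below it. Everything below holds for both randomizations.

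Let $\hat\mu$ be the average of $f$ over the points and $\mu=\int f$. The median of $2r-1$ independent copies of $\hat\mu$ is $\hat\mu^{(r)}$, and $\mse_m(f)=\e(\hat\mu^{(r)}-\mu)^2$. For $\bsk\in\natu_0^s$, let $Z(\bsk)$ indicate that $\sum_j\vec k_j^{\mathsf T}C_j=\bszero\bmod2$.

\begin{lemma}\label{lem:Z}
There is a constant $R$ with $\Pr(Z(\bsk)=1)\le2^R/n$ for all $m$ and $\bsk\ne\bszero$. This probability depends on $\bsk$ only through $\lceil\bsk\rceil$. If $\lceil\bsk\rceil=\lceil\bsk'\rceil$, then $Z(\bsk)$ and $Z(\bsk\oplus\bsk')$ are independent.
\end{lemma}
\begin{proof}
The first claim is Lemma 1 of \cite{Pan}. In both randomizations the rows of the $C_j$ are independent. Given the rows of $C_j$ with index less than $\ell$, adding some of them to row $\ell$ does not change its law. So, given the rows of each $C_j$ with index less than $\lceil k_j\rceil$, the law of $Z(\bsk)$ depends only on $\lceil\bsk\rceil$. Those rows determine $Z(\bsk\oplus\bsk')$.
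\end{proof}

\subsection{Fourier-Walsh decomposition}

Put $\wal_{\bsk}(\bsx)=(-1)^{\sum_j\vec k_j^{\mathsf T}\vec x_j}$ and $\hat f(\bsk)=\int f\,\wal_{\bsk}$. For fixed $C_j$ and $f\in L^2$, the error as a function of $D$ has the $L^2$ expansion
\begin{equation}\label{eqn:error}
\hat\mu-\mu=\sum_{\bsk\ne\bszero}Z(\bsk)\hat f(\bsk)\wal_{\bsk}(D).
\end{equation}
This holds for Walsh functions and extends by continuity in $L^2$; compare \cite[Theorem 1]{Pan} and \cite[Lemma 2.4]{YZP}.

Integrating over one digit at a time gives $|\int_0^1e^{2\pi iyx}\wal_k(x)\rd x|=w_\infty(k,y)$, where
$$w_L(k,y)=\prod_{\ell=1}^L\Bigl|\cos\Bigl(\frac{\pi y}{2^\ell}-\frac\pi2\vec k(\ell)\Bigr)\Bigr|.$$
Thus a digit $0$ selects a cosine and a digit $1$ selects a sine. The function $w_L(k,\cdot)$ has period $2^L$. For $\kappa\in\ints_{<2^L}$,
\begin{equation}\label{eqn:split}
w_{L+L'}(\kappa+2^Lk',y)=w_L(\kappa,y)\,w_{L'}(k',2^{-L}y).
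\end{equation}
For any $d,p>0$, the inequality $|\sin t|\le|t|$ gives
\begin{equation}\label{eqn:tail}
\sum_{k'\in\natu_0}\sup_{|y|\le d}w_\infty(k',y)^p\le\prod_{\ell\ge1}\bigl(1+(\pi d2^{-\ell})^p\bigr)<\infty.
\end{equation}
With $\phi_\rho(t)=|\cos\pi t|^\rho+|\sin\pi t|^\rho$ we have
$$\sum_{\kappa<2^L}w_L(\kappa,y)^\rho=\prod_{\ell=1}^L\phi_\rho(2^{-\ell}y)=:\Phi_{L,\rho}(y).$$
Finally,
\begin{equation}\label{eqn:parseval}
\sum_{\kappa<2^L}w_L(\kappa,y)^2=1=\sum_{u<2^L}w_L(\kappa,u+y)^2.
\end{equation}
The second equality holds because $w_L^2$ is a trigonometric polynomial in $2^{-L}y$ of degree less than $2^L$ and mean $2^{-L}$.

\subsection{Mean squared error of the median}

We need the following form of the usual median bound; compare \cite{GSM,Pan}.

\begin{lemma}\label{lem:median}
Let $f\in L^2$, $0<p\le2$ and $pr>2$. Then
$$\mse_m(f)\le\frac{pr}{pr-2}\Bigl(\frac{2^{R+2}}n\Bigr)^{2/p}\Vert\hat f\Vert_{\ell^p}^2.$$
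\end{lemma}
\begin{proof}
The conditional variance in \eqref{eqn:error} is $V=\sum_{\bsk\ne\bszero}Z(\bsk)\hat f(\bsk)^2$. Hence
$$\Pr(|\hat\mu-\mu|>t)\le\e\min(1,V/t^2)\le t^{-p}\e V^{p/2}\le\tfrac14(t_1/t)^p,$$
where $t_1=(2^{R+2}/n)^{1/p}\Vert\hat f\Vert_{\ell^p}$. The median errs by more than $t$ only if $r$ replicates do, which has probability at most $(t_1/t)^{pr}$. Now integrate $2t\min(1,(t_1/t)^{pr})$.
\end{proof}

\subsection{Oblique singularities and linear rules}

Fix $\alpha\ge0$ and a bounded, compactly supported $g:\real\to\real$. We assume its Fourier transform $\cf g(\xi)=\int g(t)e^{-2\pi i\xi t}\rd t$ satisfies
$$|\xi|^{-\alpha-1}\lesssim|\cf g(\xi)|\lesssim|\xi|^{-\alpha-1}\quad\text{for large }|\xi|.$$
For $\bsa\in[-1,1]^s$ and $b\in\real$ put
$$f_{\bsa,b}(\bsx)=g(\bsa\cdot\bsx-b),\qquad\ce_m(\bsa)^2=\int_\real\mse_m(f_{\bsa,b})\rd b.$$
The main example is $t_+^\alpha$ times a smooth cutoff equal to $1$ on $[-s,s]$. Then $f_{\bsa,b}(\bsx)=(\bsa\cdot\bsx-b)_+^\alpha$ whenever the hyperplane meets the cube.

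The next lemma is a version of Alexander's bound. We prove it by the classical bump function argument.

\begin{lemma}\label{lem:linear}
Let $Q(f)=\sum_{i=1}^nc_if(\bsx_i)$, where the nodes and weights may be random but do not depend on $f$. Then
$$\int_{[-1,1]^s}\int_\real\e\Bigl(Q(f_{\bsa,b})-\int f_{\bsa,b}\Bigr)^2\rd b\rd\bsa\gtrsim n^{-2\gamma_0}.$$
\end{lemma}
\begin{proof}
Fix a realization and let $\Theta$ be the signed measure representing its error. By Plancherel's theorem in $b$ and the substitution $\bsy=\xi\bsa$, the double integral is
$$\int_{\real^s}|\cf\Theta(\bsy)|^2\int_{|\xi|\ge\Vert\bsy\Vert_\infty}\frac{|\cf g(\xi)|^2}{|\xi|^s}\rd\xi\rd\bsy\gtrsim\Vert\Theta\Vert^2_{H^{-s\gamma_0}(\real^s)},$$
because $2s\gamma_0=s+2\alpha+1$. Cut the cube into between $2n$ and $2^{s+1}n$ congruent subcubes. Put a rescaled smooth bump of height $1$ in each one whose interior has no node. The sum $\psi$ has $|\int\psi\rd\Theta|\gtrsim1$. Also $\Vert\psi\Vert_{H^\beta}\lesssim n^{\beta/s}$, directly for integers $\beta\ge0$ and by interpolation for the others. Duality finishes the proof.
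\end{proof}

\section{Convergence rate of the median}\label{sec:rate}

All our estimates start from the identity
\begin{equation}\label{eqn:slice}
\Bigl|\int_\real\hat f_{\bsa,b}(\bsk)e^{2\pi ib\xi}\rd b\Bigr|=|\cf g(\xi)|\prod_{j=1}^sw_\infty(k_j,a_j\xi).
\end{equation}

\begin{definition}
Let $\sigma_{\bsk}(\bsa)^2=\int\hat f_{\bsa,b}(\bsk)^2\rd b$. The direction $\bsa$ \textbf{has rate} $\gamma\ge1/2$ if $\sum_{\bsk}\sigma_{\bsk}(\bsa)^p<\infty$ for $p=1/\gamma$.
\end{definition}

Minkowski's inequality gives $\int\Vert\hat f_{\bsa,b}\Vert^2_{\ell^p}\rd b\le(\sum_{\bsk}\sigma_{\bsk}^p)^{2/p}$. So if $\bsa$ has rate $\gamma$ and $r>2\gamma$, Lemma~\ref{lem:median} shows that
\begin{equation}\label{eqn:rate}
\ce_m(\bsa)=O(n^{-\gamma}),\quad\text{and}\quad\mse_m(f_{\bsa,b})=O(n^{-2\gamma})\text{ for almost every }b.
\end{equation}
The bounds are uniform in $r$, so $r$ may grow with $m$.

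Let $I_0=(-1,1)$, $I_L=\{2^{L-1}\le|\xi|<2^L\}$ for $L\ge1$, and
$$S_L(\bsa,p)=\sum_{\bskappa\in\ints_{<2^L}^s}\Bigl(\int_{I_L}\prod_{j=1}^sw_L(\kappa_j,a_j\xi)^2\rd\xi\Bigr)^{p/2}.$$

\begin{lemma}\label{lem:reduce}
For $0<p\le2$, uniformly in $\bsa$,
\begin{equation}\label{eqn:reduce}
\sum_{\bsk}\sigma_{\bsk}(\bsa)^p\lesssim\sum_{L\ge0}2^{-(\alpha+1)pL}S_L(\bsa,p).
\end{equation}
If $S_L(\bsa,\rho)\lesssim2^{L(s-(s-1)\rho/2-\eta)}$ for some $\rho\in[1/\gamma_0,2)$ and $\eta>0$, then $\bsa$ has every rate in $(\gamma_0,\gamma_0+\eta/(s\rho))$.
\end{lemma}
\begin{proof}
Apply Plancherel's theorem to \eqref{eqn:slice}, split the integral over the $I_L$ and use the subadditivity of $t^{p/2}$. On $I_L$, the digits beyond position $L$ are summed by \eqref{eqn:split} and \eqref{eqn:tail}. This proves \eqref{eqn:reduce}. For $p\le\rho$, H\"older's inequality gives $S_L(\bsa,p)\le2^{sL(1-p/\rho)}S_L(\bsa,\rho)^{p/\rho}$. Term $L$ of \eqref{eqn:reduce} is then $O(2^{L(s-ps\gamma_0-p\eta/\rho)})$.
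\end{proof}

\subsection{When the direction is arbitrary}\label{subsec:all}

The constant $h$ enters through the following estimate.

\begin{lemma}\label{lem:entropy}
There is an absolute constant $c_0$ such that for $\theta\ge1$ and $|\delta|\le1$,
$$2^{-L}\int_0^{2^L}\Phi_{L,2-\delta}(y)^\theta\rd y\le2^{L(\theta\delta h/2+c_0\theta^2\delta^2)}.$$
\end{lemma}
\begin{proof}
Let $\psi=\ln\phi_{2-\delta}$. For $x,x'\in(0,1]$ we have $|x^{-\delta}-x'^{-\delta}|\le|\delta||x^{-1}-x'^{-1}|$. With $x=|\sin\pi t|$ and $x'=|\cos\pi t|$ this gives
$$|\phi_{2-\delta}'(t)|=\pi(2-\delta)xx'|x^{-\delta}-x'^{-\delta}|\le3\pi|\delta|.$$
Since $\phi_{2-\delta}\ge2^{-1/2}$, the Lipschitz constant of $\psi$ is $O(|\delta|)$. Changing digit $\ell$ of $t$ therefore changes $\sum_{i=0}^{L-1}\psi(2^it)$ by $O(|\delta|\min(1,2^{L-\ell}))$. The exponential moment form of the bounded differences inequality \cite{McD} bounds our average by $\exp(\theta L\int_0^1\psi+O(\theta^2\delta^2L))$.

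As a function of $\delta$, $\psi$ vanishes at $0$ and has a uniformly bounded second derivative. Its first derivative at $0$ has integral
$$-2\int_0^1\cos^2(\pi t)\ln|\cos\pi t|\rd t=\ln2-\frac12=\frac h2\ln2.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:all}
Let $s\ge3$. There is $\gamma_1>\gamma_0$, depending only on $s$ and $\alpha$, such that every $\bsa\in[-1,1]^s$ has rate $\gamma_1$. For $r>2\gamma_1$,
$$\sup_{\bsa}\ce_m(\bsa)=O(n^{-\gamma_1}).$$
\end{theorem}
\begin{proof}
Since $s-1>sh$, we can fix $\delta\in(0,1)$ so small that $\rho=2-\delta\ge1/\gamma_0$ and $\eta=\delta(s-1-sh)/2-c_0s^2\delta^2>0$. Put $w_L^*(\kappa,y)=\sup_{|y'-y|\le1}w_L(\kappa,y')$. Because $\phi_\rho\ge1$,
$$\sum_\kappa w_L^*(\kappa,y)^\rho\le\prod_{\ell=1}^L\bigl(\phi_\rho(2^{-\ell}y)+O(2^{-\ell})\bigr)\lesssim\Phi_{L,\rho}(y).$$
Cut $I_L$ into unit intervals and bound the integral over each by a supremum. Subadditivity and H\"older's inequality give
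$$S_L(\bsa,\rho)\le\sum_{\bskappa}\int_{I_L}\prod_jw_L^*(\kappa_j,a_j\xi)^\rho\rd\xi\lesssim\prod_{j=1}^s\Bigl(\int_{-2^L}^{2^L}\Phi_{L,\rho}(a_j\xi)^s\rd\xi\Bigr)^{1/s}.$$
Let $Y=|a_j|2^L$ and let $L'\le L$ be the least nonnegative integer with $2^{L'}\ge Y$. Then $\Phi_{L,\rho}\lesssim\Phi_{L',\rho}$ on $[-Y,Y]$. If $L'=0$ the latter function is $1$, and otherwise $Y$ is comparable to its period. Lemma~\ref{lem:entropy} with $\theta=s$ now gives, uniformly in $\bsa$,
$$S_L(\bsa,\rho)\lesssim2^{L(1+s\delta h/2+c_0s^2\delta^2)}=2^{L(s-(s-1)\rho/2-\eta)}.$$
Apply Lemma~\ref{lem:reduce}.
\end{proof}

With $r$ fixed or $r=m$, the median uses $O(n\log n)$ function values. By Lemma~\ref{lem:linear} it beats every linear rule of the same cost by a power of $n$. The argument also covers convex polytopes, whose indicators are products of indicators of half-spaces.

\begin{corollary}\label{cor:poly}
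Let $s\ge3$, $r>2\gamma_1$ and $\bsa_1,\dots,\bsa_d\in[-1,1]^s$. For almost every $(b_1,\dots,b_d)$, the integrand $f=\prod_{i=1}^df_{\bsa_i,b_i}$ has $\mse_m(f)=O(n^{-2\gamma_1})$.
\end{corollary}
\begin{proof}
Take the Fourier transform in all $d$ offsets. In \eqref{eqn:slice}, $\cf g(\xi)$ becomes $\prod_i\cf g(\xi_i)$ and $a_j\xi$ becomes $y_j=\sum_ia_{ij}\xi_i$. Split $\real^d$ into the sets $\prod_iI_{L_i}$ and put $L=\max_iL_i$, so that $|y_j|\le d2^L$. Repeat the last proof with unit cubes and with radius $d$ in the definition of $w_L^*$.

For independent $\xi_i$ uniform on $(-2^{L_i},2^{L_i})$, the variable $y_j$ lies in $[-dY,dY]$ with $Y=\max_i|a_{ij}|2^{L_i}$, and has density at most $1/(2Y)$ if $Y>0$. So the average of $\Phi_{L,\rho}(y_j)^s$ obeys the same bound as before. The resulting bound on a term of \eqref{eqn:reduce} has one extra factor $2^{-p(\alpha+1-1/\rho)L_i}$ for each $i$ other than one that attains the maximum. These factors are summable because $\rho>1$.
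\end{proof}

\subsection{When the direction is generic}\label{subsec:ae}

Assume $s\ge3$ throughout this subsection. We describe the exact exponent by finite sets on which $w_B$ is large.

A \emph{word} of length $B\ge2$ is a pair $(\kappa,u)\in\ints_{<2^B}^2$ with $2^{B-2}\le u<2^{B-1}$. Its \emph{weight} is the minimum of $w_B(\kappa,u+\theta)$ over $\theta\in[1/4,1/2]$. This is positive, since the factors of $w_B$ vanish only at integers. A \emph{code} $\cw$ is a nonempty set of words of one length $B$. Let $N$ be its size and $\omega$ its least weight. Let $N_1$ be the largest number of words with a common $\kappa$, and $N_2$ the largest number with a common $u$. Define
\begin{align*}
\nu&=s\log_2N-(s-1)B,&\chi&=s\log_2N_1-(s-1)B,\\
\zeta&=\nu-s\log_2N_2,&\tau&=(\alpha+1)B-s\log_2\omega.
\end{align*}

\begin{definition}
A code is \textbf{admissible} if $\chi<0<\zeta$. We put
$$\gamma_*=\inf\{\tau/\nu:\ \cw\text{ is admissible}\}.$$
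\end{definition}

Informally, a code produces $2^\nu$ Walsh coefficients of size $2^{-\tau}$. The condition $\zeta>0$ makes them appear for typical directions, and $\chi<0$ prevents repeated counting of the same coefficient.

The concatenation of words $(\kappa,u)$ and $(\kappa',u')$ of lengths $B$ and $B'$ is the word $(\kappa+2^B\kappa',u+2^Bu')$. By \eqref{eqn:split} and $2^{-B}(u+\theta)\in[1/4,1/2]$, its weight is at least the product of the two weights. So under concatenation of codes, $B,\nu,\chi,\zeta$ are additive and $\tau$ is subadditive. It follows that
$$\cs=\text{closure of }\{(\nu,\chi,\zeta,\tau')/B:\ \cw\text{ a code},\ \tau'\ge\tau\}$$
is convex. We also write $(\nu,\chi,\zeta,\tau)$ for the coordinates on $\cs$. Counting and \eqref{eqn:parseval} give
\begin{equation}\label{eqn:basic}
2^{-B}N\le N_i\le\omega^{-2}\qquad(i=1,2).
\end{equation}

Any set of pairs can be made into a code at little cost. Let $\bar w_L(\kappa,u)$ be the maximum of $w_L(\kappa,\cdot)$ on $[u,u+1]$, and define $N,N_1,N_2$ for sets of pairs as for codes.

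\begin{lemma}\label{lem:pad}
Let $L\ge2$ and suppose $\bar w_L\ge W$ on a nonempty set $\cv\subseteq\ints_{<2^L}^2$. There is a code of length $L+O(\log L)$ with the same $N$, no larger $N_1$ and $N_2$, and $\omega\gtrsim W/L$.
\end{lemma}
\begin{proof}
Take $(\kappa,u)\in\cv$ with its maximum at $u+\theta_0$. Each factor of $w_L$ is concave and nonnegative on $[u,u+1]$. Hence $w_L\ge(1-1/L)^LW\ge W/4$ on $u+(1-1/L)\theta_0+[0,1/L]$. Let $d$ be the least integer with $2^d\ge2L$. This interval contains $u+2^{-d}[u',u'+1]$ for some $u'\in\ints_{<2^d}$.

Put $\tilde u=u'+2^du+2^{d+L}$ and $B=L+d+2$. Let $\tilde\kappa$ carry the digits of $\kappa$ in positions $d+1,\dots,d+L$. In each other position $\ell$, the angle $\pi(\tilde u+\theta)/2^\ell$ varies by at most $\pi/8$ for $\theta\in[1/4,1/2]$. One choice of the digit therefore makes that factor at least $1/2$ throughout. The word $(\tilde\kappa,\tilde u)$ has weight at least $2^{-d-4}W$. Since $\tilde\kappa$ determines $\kappa$ and $\tilde u$ determines $u$, these words form the required code.
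\end{proof}

\begin{lemma}\label{lem:gamma}
The point $\bsz_0=(1+sh,\,1-s+sh,\,1,\,\alpha+1+sh/2)$ belongs to $\cs$. Moreover $\gamma_*=1/2+(\alpha+1/2)/s_*$ with $1+hs\le s_*<s$ and $s_*\le hs+C_\alpha$, where $C_\alpha$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
Give $\ints_{<2^L}\times[0,2^L)$ the probability density $2^{-L}w_L(\kappa,y)^2$. Lemma~\ref{lem:entropy} shows that $\e\,w_L^{-\delta}\le2^{L(\delta h/2+c_0\delta^2)}$ for both signs of $\delta$. By Markov's inequality, for fixed $\epsilon>0$ and large $L$, the event $2^{-(h+\epsilon)L}\le w_L^2\le2^{-(h-\epsilon)L}$ has probability at least $1/2$. A set $\{\kappa\}\times[u,u+1)$ carries at most $2^{-(1+h-\epsilon)L}$ of this probability. So at least $2^{(1+h-\epsilon)L-1}$ pairs have $\bar w_L^2\ge2^{-(h+\epsilon)L}$. Lemma~\ref{lem:pad} and \eqref{eqn:basic} now give codes along which
$$B^{-1}(\log_2N,\ \log_2N_1,\ \log_2N_2,\ \log_2\omega)\to(1+h,\,h,\,h,\,-h/2).$$
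Thus $\bsz_0\in\cs$. These codes are eventually admissible, which gives $s_*\ge1+hs$.

For the other bounds let $P(\rho)=\limsup_LL^{-1}\log_2(2^{-L}\int_0^{2^L}\Phi_{L,\rho})$. Every code satisfies $N\omega^\rho\le4\int_0^{2^B}\Phi_{B,\rho}$. Applied to its powers, this yields $\log_2(N\omega^\rho)\le B(1+P(\rho))$. Equivalently, $\rho\tau\ge\nu+A(\rho)B$ with $A(\rho)=(\alpha+1)\rho-1-sP(\rho)$. An admissible code has $0<\nu\le sB+\chi<sB$, so
\begin{equation}\label{eqn:pressure}
\gamma_*\ge\frac{1+A(\rho)/s}{\rho}\qquad\text{whenever }A(\rho)\ge0.
\end{equation}
Take $\rho=2-\delta$ and use $P(\rho)\le\delta h/2+c_0\delta^2$. For small $\delta>0$ we get
$$s\rho(\gamma_*-\gamma_0)\ge\delta(s-1-sh)/2-c_0s\delta^2>0,$$
so $s_*<s$. For $\delta=(4\alpha+2)/(hs+C_\alpha)$ with $C_\alpha$ large, we have $\delta\le1$ and $A(\rho)\ge0$. Then $\gamma_*\ge1/\rho\ge1/2+\delta/4$, which is the last claim.
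\end{proof}

The next lemma shows that codes with $\chi\ge0$ are no more harmful than admissible ones.

\begin{lemma}\label{lem:convex}
Let $1/\gamma_*<p<2$ and $\Lambda=\nu-(1-p/2)\max(\chi,0)-p\tau$. There is $\eta>0$ such that every code with $\zeta\ge-\eta B$ has $\Lambda\le-\eta B$.
\end{lemma}
\begin{proof}
Points of $\cs$ with $\chi<0<\zeta$ satisfy $\tau\ge\gamma_*\nu$. By mixing with $\bsz_0$, so do points with $\chi\le0\le\zeta$. As $\tau\ge1$ on $\cs$, they have $\Lambda\le-(p-1/\gamma_*)$.

By \eqref{eqn:basic}, $\nu-\chi\le s$ and $\chi/2-\tau\le-s\gamma_0$ on $\cs$, with equality in both at $\bsz_0$. So $\bsz_0$ maximizes the linear function $\nu-(1-p/2)\chi-p\tau$. Given a point with $\chi>0$ and $\zeta\ge0$, move toward $\bsz_0$ until $\chi=0$. This keeps $\zeta\ge0$ and does not decrease $\Lambda$. Hence $\Lambda\le-(p-1/\gamma_*)$ on all of $\cs\cap\{\zeta\ge0\}$. The claim follows because $\Lambda$ is continuous and $\cs\cap\{\Lambda\ge-1\}$ is compact.
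\end{proof}

In the next two proofs $\bsa$ is uniformly distributed on $[-1,1]^s$.

\begin{lemma}\label{lem:upper}
Almost every $\bsa$ has every rate in $(1/2,\gamma_*)$.
\end{lemma}
\begin{proof}
Fix $p$ and $\eta$ as in Lemma~\ref{lem:convex}. We first split $\ints_{<2^L}^2$ into $O(L^5)$ classes such that, in each class, $\bar w_L$ varies by at most a factor $2$, there are $O(L^2N/N_1)$ distinct values of $\kappa$, and there are $O(L^2N/N_2)$ distinct values of $u$.

Evaluation at $u+1/2$ shows $\bar w_L\ge2^{-L(L+1)/2}$, so $O(L^2)$ sets achieve the first property. In one such set, group the pairs by the dyadic sizes of two numbers: how many pairs share their $\kappa$, and how many share their $u$. The largest group holds a fraction at least $(L+1)^{-2}$ of the pairs, and therefore has the other two properties. Remove it and repeat. The set is exhausted after $O(L^3)$ rounds.

Fix classes $\cv^{(1)},\dots,\cv^{(s)}$, and let $W^{(j)}$ be the maximum of $\bar w_L$ on $\cv^{(j)}$. Let $X(\bskappa)$ count the unit intervals of $I_L$ that contain a $\xi$ with $(\kappa_j,\lfloor a_j\xi\rfloor\bmod2^L)\in\cv^{(j)}$ for all $j$. Then $S_L(\bsa,p)$ is at most the sum, over all $s$-tuples of classes, of
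\begin{equation}\label{eqn:tuple}
\prod_j(W^{(j)})^p\sum_{\bskappa}X(\bskappa)^{p/2}.
\end{equation}
Given one unit interval and a set $U$ of residues, the probability that $\lfloor a_j\xi\rfloor\bmod2^L\in U$ for some $\xi$ in the interval is $O(|U|2^{-L})$. Put
$$x=2^{-(s-1)L}\prod_jN_1^{(j)},\qquad x'=2^{-(s-1)L}\prod_j\frac{N^{(j)}}{N_2^{(j)}}.$$
Then $\e X(\bskappa)\lesssim x$, and \eqref{eqn:tuple} is nonzero with probability $O(L^{2s}x')$. By the Borel--Cantelli lemma, almost surely the tuples with $x'<2^{-\eta L/2}$ contribute nothing for large $L$.

Consider any other tuple. Since $X(\bskappa)$ is an integer, $\e X(\bskappa)^{p/2}\lesssim\min(x,x^{p/2})$. The expectation of \eqref{eqn:tuple}, multiplied by $2^{-(\alpha+1)pL}$, is thus at most
$$L^{O(1)}\,2^{-(\alpha+1)pL-(s-1)L}\max(1,x)^{-(1-p/2)}\prod_jN^{(j)}(W^{(j)})^p.$$
Turn the classes into codes by Lemma~\ref{lem:pad} and concatenate them. The result has length $B=sL+O(\log L)$ and satisfies
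\begin{align*}
\nu/s&=\textstyle\sum_j\log_2N^{(j)}-(s-1)L+O(\log L),&\chi/s&\le\log_2x,\\
\tau/s&\le\textstyle(\alpha+1)L-\sum_j\log_2W^{(j)}+O(\log L),&\zeta/s&\ge\log_2x'-O(\log L).
\end{align*}
For large $L$, Lemma~\ref{lem:convex} applies, and our bound is at most $L^{O(1)}2^{\Lambda/s}\le L^{O(1)}2^{-\eta L}$. So \eqref{eqn:reduce} converges almost surely. Let $p$ decrease to $1/\gamma_*$ along a sequence.
\end{proof}

Conversely, every admissible code produces large Walsh coefficients.

\begin{lemma}\label{lem:many}
Fix an admissible code $\cw$ and an integer $c_2\ge1$. There are integers $L=L(M)\ge M^2B$ such that the following holds for almost every $\bsa$ as $M\to\infty$. For each $\bsell\in\{L+1,\dots,L+c_2\}^s$, at least $2^{M^2\nu-o(M^2)}$ frequencies $\bsk$ with $\lceil\bsk\rceil=\bsell$ satisfy
$$\int_\real|\hat f_{\bsa,b}(\bsk)|\rd b\ge2^{-M^2\tau-o(M^2)}.$$
\end{lemma}
\begin{proof}
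We use $M$ copies of the concatenated code $\cw^M$, separated by short gaps. Let $J$ be the integer part of $\sqrt M$, and put
$$H=MB,\quad G=H+2J,\quad T=2^J,\quad\Delta_v=2^{(v-1)G},\quad Q_v=2^H\Delta_v.$$
Then $\Delta_{v+1}=T^2Q_v$. Fix an integer $c_1\ge3$ with $B+c_1\chi<0$. Let $L=(M+c_1+2)G=M^2B+O(M^{3/2})$ and $\Xi=[2^{L-2},2^{L-1})$. For $\xi\in\Xi$,
\begin{equation}\label{eqn:lambda}
\lambda:=\Delta_{M+1}/\xi\le4\cdot2^{-(c_1+2)G}.
\end{equation}

Say that $\kappa$ \emph{fits} $y\in\real$ at level $v$ if $(\kappa,\lfloor y/\Delta_v\rfloor\bmod2^H)\in\cw^M$ and $\{y/\Delta_v\}\in[1/4,1/2)$. A \emph{label} is an array $(\kappa_{j,v})_{j\le s,\,v\le M}$. It fits $\bsy\in\real^s$ if each $\kappa_{j,v}$ fits $y_j$ at level $v$.

The number of $\kappa$ that fit $y$ at level $v$ can be written as $N^M2^{-H-2}q(y/Q_v)$. Here $q$ has period $1$ and mean $1$, is at most $2^{H+2}$, and is constant on dyadic intervals of length $2^{-H-2}$. If the top $iB$ digits of $u$ are prescribed, at most $N_2^iN^{M-i}$ words of $\cw^M$ remain. Hence, with $\beta=1-\zeta/B\in[0,1)$,
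\begin{equation}\label{eqn:frostman}
\text{the average of $q$ over any interval of length $z\le2$ is }O(z^{-\beta/s}).
\end{equation}
Put $\bsq(\bsy)=\prod_jq(y_j)$ and
$$Y_v(\bsa)=\frac1{|\Xi|}\int_\Xi\prod_{v'=v}^M\bsq(\xi\bsa/Q_{v'})\rd\xi,\qquad Y_{M+1}=1.$$
Call a pair (label, $\xi$) an \emph{incidence} if $\xi\in\Xi$ and the label fits $\xi\bsa$. Under counting measure times Lebesgue measure, the incidences have total measure $\mathcal NY_1(\bsa)$, where
$$\mathcal N=|\Xi|(N^M2^{-H-2})^{sM}=2^{M^2\nu+o(M^2)}.$$

\emph{Step 1: $Y_1\to1$ almost surely.} Fix $v\le M$. Let $\varphi\ge0$ have period $\Delta_{M+1}$ and mean $\bar\varphi$, and be constant on the cells $[iQ_v,(i+1)Q_v)$. Let $a$ be uniform on $[-1,1]$, $\xi\in\Xi$, $x=\xi a/Q_v$ and $z,z'\in[0,T]$. Write $q^\star(z)=\int_0^1q(t)q(t+z)\rd t$. We claim that
\begin{equation}\label{eqn:three}
\begin{split}
\e\,\varphi(\xi a)&=\bar\varphi\,(1+O(2^{-M})),\\
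\e\,\varphi(\xi a)q(x+za)&=\bar\varphi\,(1+O(2^{-M})),\\
\e\,\varphi(\xi a)q(x+za)q(x+z'a)&=\bar\varphi\,\bigl(\e\,q^\star((z-z')a)+O(2^{-M})\bigr).
\end{split}
\end{equation}
To prove the third formula, cut $[-1,1]$ at the multiples of $\lambda$. On a complete piece, replace $za$ and $z'a$ by $za_0$ and $z'a_0$, where $a_0$ is a point of the piece. The integral becomes exactly $\lambda\bar\varphi q^\star((z-z')a_0)$. In each cell, the replacement affects a fraction $O(2^HT\lambda)$ of the points and changes the product of the $q$'s by $O(4^H)$. Now average over $a_0$ and sum over the pieces. The two incomplete pieces contribute $O(4^H\lambda\bar\varphi)$. The total error is $O(8^HT\lambda\bar\varphi)$, which is $O(2^{-M}\bar\varphi)$ by \eqref{eqn:lambda}. The first two formulas follow by omitting factors $q$.

Let $\psi(y)=\prod_{v<v'\le M}q(y/Q_{v'})$ and $\Psi(\bsy)=\prod_j\psi(y_j)$. The factors of $\psi$ depend on disjoint sets of digits, so $\psi$ has mean $1$. It is constant between consecutive multiples of $T^2Q_v/4$. Cut $\Xi$ into intervals $[\xi_0,\xi_0+TQ_v)$. For $\xi$ in such an interval,
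\begin{equation}\label{eqn:cross}
\e\,|\Psi(\xi\bsa)-\Psi(\xi_0\bsa)|\,(\bsq(\xi\bsa/Q_v)+1)\lesssim1/T.
\end{equation}
Indeed, let $\iota$ indicate the points within $TQ_v$ of a multiple of $T^2Q_v/4$. The absolute difference is at most $\sum_j(\Psi(\xi\bsa)\iota(\xi a_j)+\Psi(\xi_0\bsa)\iota(\xi_0a_j))$, and $\psi\iota$ has mean $O(1/T)$. Apply \eqref{eqn:three} at $\xi$ and at $\xi_0$, using the independence of the $a_j$.

Next let $F(\bsa)=T^{-1}\int_0^T\bsq(\xi_0\bsa/Q_v+z\bsa)\rd z$. By \eqref{eqn:three},
$$\e\,\Psi(\xi_0\bsa)(F-1)^2=\frac1{T^2}\iint_{[0,T]^2}\bigl(\e\,q^\star((z-z')a)+O(2^{-M})\bigr)^s\rd z\rd z'-1+O(2^{-M}).$$
The function $q^\star$ is an average of translates of $q$. So $\e\,q^\star(za)$ is $O(|z|^{-\beta/s})$ for $|z|\le1$ by \eqref{eqn:frostman}, and is at most $1+1/|z|$ for $|z|\ge1$ by periodicity. As $\beta<1$, the last display is $O(J/T)$. The Cauchy--Schwarz inequality gives $\e\,\Psi(\xi_0\bsa)|F-1|\lesssim(J/T)^{1/2}$.

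Together with \eqref{eqn:cross}, this yields $\e|Y_v-Y_{v+1}|\lesssim(J/T)^{1/2}$. Therefore $\e|Y_1-1|\lesssim M(J2^{-J})^{1/2}$, which is summable in $M$.

\emph{Step 2: the incidences involve many labels.} Call an incidence \emph{crowded} if its label also fits $\xi'\bsa$ for some $\xi'$ with $\Delta_{c_1+1}\le|\xi'-\xi|\le\Delta_{M+1}$. In that case there are $v\in\{c_1,\dots,M-1\}$ and a multiple $d$ of $\Delta=\Delta_{v-c_1+1}$ with $\Delta_{v+1}\le|d|\le\Delta_{v+2}$ and $|\xi'-\xi-d|\le\Delta$.

Fitting at the $c_1$ levels $v-c_1+1,\dots,v$ then forces $(\xi+d)a_j\in U_j$ for every $j$. Here $U_j$ is determined by the label and $v$, has period $\Delta_{v+1}$, and is a union of grid intervals of length $\Delta$ with density at most $3(N_12^{-B})^{Mc_1}$.

Fix $\xi$ and condition on $\xi\bsa$ modulo $\Delta_{M+1}$. This determines the labels that fit $\xi\bsa$. The $a_j$ remain independent, each uniform on an arithmetic progression of step $\lambda$ across $[-1,1]$. Thus $da_j$ runs through a progression of step $|d|\lambda\le\Delta$ and total length at least $\Delta_{v+1}$, while $\xi a_j$ is fixed modulo $\Delta_{v+1}$. So $(\xi+d)a_j\in U_j$ has conditional probability $O((N_12^{-B})^{Mc_1})$. Summing over $v$ and $d$, each incidence at $\xi$ is crowded with conditional probability
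$$O\bigl(M2^{(c_1+1)G}(N_12^{-B})^{sMc_1}\bigr)=2^{M(B+c_1\chi)+O(\sqrt M)}.$$
This is summable in $M$, and $\e Y_1\lesssim1$. By Markov's inequality, the Borel--Cantelli lemma and Step 1, almost surely the uncrowded incidences have measure at least $\mathcal N/2$ for large $M$.

For one label, the uncrowded $\xi$ in an interval of length $\Delta_{M+1}$ lie within $\Delta_{c_1+1}$ of each other. Their total measure is at most $|\Xi|\Delta_{c_1+1}/\Delta_{M+1}=2^{O(M)}$. Hence at least $2^{M^2\nu-o(M^2)}$ labels fit $\xi\bsa$ for some $\xi\in\Xi$.

\emph{Step 3: from labels to frequencies.} For each of these labels choose such a $\xi$, and define $k_j$ as follows. Put the digits of $\kappa_{j,v}$ in positions $(v-1)G+1,\dots,(v-1)G+H$. These positions contribute at least $\omega^{M^2}$ to $w_\infty(k_j,a_j\xi)$. In each of the other $O(M^{3/2})$ positions up to $L$, choose a digit whose factor is at least $2^{-1/2}$. Beyond $L$, put a single $1$ in position $\ell_j$. Since $|a_j|/4\le|a_j\xi|2^{-L}\le1/2$, the positions beyond $L$ contribute $\gtrsim|a_j|$. Different labels give different frequencies, and \eqref{eqn:slice} gives the stated bound.
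\end{proof}

\begin{theorem}\label{thm:exact}
Let $s\ge3$ and $\alpha\ge0$. For almost every $\bsa\in[-1,1]^s$, the bounds \eqref{eqn:rate} hold for all $\gamma<\gamma_*$ and $r>2\gamma_*$. For almost every $\bsa$ and each fixed $r>2\gamma_*$,
$$\lim_{m\to\infty}\frac{\log\ce_m(\bsa)}{\log n}=-\gamma_*.$$
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper}. For the lower bound, choose an integer $c_2\ge1$ with $s2^{R-c_2}\le1/4$. Take $\bsa$ for which Lemma~\ref{lem:upper} holds, and for which Lemma~\ref{lem:many} holds for each of the countably many admissible codes. Fix such a code, $\epsilon>0$ and $p\in(1/\gamma_*,2)$. Let $M$ be the least integer with $M^2\nu\ge(1+\epsilon)m$. Since $\nu<sB$, we have $sL\ge m$.

We first choose $\bsell$. The kernel of a linear map into $\{0,1\}^m$ has codimension at most $m$. So at least $2^{s(L+c_2)}/n$ frequencies in $\ints_{<2^{L+c_2}}^s$ have $Z(\bsk)=1$. The expected number of these with some $k_j<2^L$ is at most $1+s2^{R-c_2}2^{s(L+c_2)}/n$, which is at most half as many. By Lemma~\ref{lem:Z}, there is $\bsell\in\{L+1,\dots,L+c_2\}^s$ such that $\Pr(Z(\bsk)=1)\ge1/(2n)$ whenever $\lceil\bsk\rceil=\bsell$.

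For large $m$, Lemma~\ref{lem:many} provides a set $K$ of exactly $n$ frequencies with $\lceil\bsk\rceil=\bsell$ and
$$\int|\hat f_{\bsa,b}(\bsk)|\rd b\ge t_m=n^{-(1+\epsilon)\tau/\nu-o(1)}.$$
Let $X=\sum_{\bsk\in K}Z(\bsk)$, so that $\e X\ge1/2$. Since $Z(\bsk)Z(\bsk')=Z(\bsk)Z(\bsk\oplus\bsk')$, Lemma~\ref{lem:Z} gives $\e X^2\le(1+2^R)\e X$. Hence $\Pr(X>0)\gtrsim1$. Also $V=\sum_{\bsk\ne\bszero}Z(\bsk)\sigma_{\bsk}^2$ has $\e V^{p/2}\lesssim1/n$. So with probability bounded away from $0$, both $X>0$ and $V\lesssim n^{-2/p}$.

Fix matrices with these two properties. Write $\varepsilon_b(D)$ for the error on $f_{\bsa,b}$. It vanishes unless $|b|\le b_0$, for a constant $b_0$. If $\bsk\in K$ and $Z(\bsk)=1$, then \eqref{eqn:error} gives $\e_D|\varepsilon_b|\ge|\hat f_{\bsa,b}(\bsk)|$. Thus
$$\int\e_D|\varepsilon_b|\rd b\ge t_m,\qquad\int\e_D\varepsilon_b^2\rd b=V.$$
Values $|\varepsilon_b|\le t_m/(4b_0)$ contribute at most $t_m/2$ to the first integral. Apply the Cauchy--Schwarz inequality to the rest and average over the matrices. With $\pi_b=\Pr(|\varepsilon_b|>t_m/(4b_0))$, we obtain $\int\pi_b\rd b\gtrsim t_m^2n^{2/p}$.

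With probability at least $(\pi_b/2)^r$, the first $r$ replicates all err by more than $t_m/(4b_0)$ on the same side. The median then does too. Jensen's inequality on $[-b_0,b_0]$ gives
$$\ce_m(\bsa)^2\gtrsim t_m^2\,(t_m^2n^{2/p})^r.$$
Finally let $\epsilon\to0$, $\tau/\nu\to\gamma_*$ and $1/p\to\gamma_*$.
\end{proof}

\begin{remark}\label{rmk:smooth}
A function $\psi\in C^\infty([0,1]^s)$ has $\hat\psi\in\ell^p$ for every $p>0$. Indeed, it has a rapidly convergent Fourier series of period $2$, and \eqref{eqn:split} and \eqref{eqn:tail} give $\sum_kw_\infty(k,y)^p\lesssim1+|y|$. This has two consequences.

First, the Walsh coefficients of a product are a convolution. So our upper bounds extend to finite sums $\sum_i\psi_if_{\bsa_i,b_i}$ with smooth $\psi_i$.

Second, take the main example with integer $\alpha$. Hyperplanes that miss the cube give uniformly smooth integrands. By Lemma~\ref{lem:median} with $2/r<p<1/\gamma_*$, their contribution to $\ce_m$ is negligible. Theorem~\ref{thm:exact} therefore holds for $(\bsa\cdot\bsx-b)_+^\alpha$ itself, averaged over the offsets that cut the cube.
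\end{remark}

\subsection{When the direction is rational}\label{subsec:rat}

The preceding arguments give no gain for $s=2$, since $1+2h>2$. A rational direction has a different source of sparsity: blocks of zero digits tend to occur in all coordinates at once.

\begin{theorem}\label{thm:rational}
Let $s\ge2$. If $\bsa\ne\bszero$ is proportional to an integer vector, then $\bsa$ has some rate $\gamma>\gamma_0$.
\end{theorem}
\begin{proof}
Write $\bsa=\lambda\bsz$ with $\bsz\in\ints^s$ and $0<\lambda\le1$. Let $\rho=1/\gamma_0$ and $\theta=\rho/2<1$. Substituting $\lambda\xi=2^Lt$ gives
$$S_L(\bsa,\rho)\lesssim2^{L\theta}\sum_{\bskappa}\Pi(\bskappa)^\theta,\qquad\Pi(\bskappa)=\int_0^1\prod_jw_L(\kappa_j,2^Lz_jt)^2\rd t.$$
Here $\Pi$ is a probability distribution. To sample from it, draw $t$ uniformly, and then independently set digit $L-i$ of $\kappa_j$ to $1$ with probability $\sin^2(\pi z_j2^it)$.

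Choose an integer $B_0$ with $4^{B_0}\ge\pi^2\Vert\bsz\Vert_2^2$, and put $B'=B+B_0$ for a large integer $B$. For $0\le v<\lfloor L/B'\rfloor$, block $v$ consists of the $sB$ digits with $vB'\le i<vB'+B$. Let $X(\bskappa)$ count the blocks that are entirely zero. The events $\{2^{vB'}t\}<2^{-B'}$ are independent, each of probability $2^{-B'}$. On event $v$, a union bound shows that block $v$ is zero with conditional probability at least $1/2$. Therefore
\begin{align*}
\sum_{\bskappa}\Pi(\bskappa)2^{-X}&\le(1-2^{-B'-2})^{\lfloor L/B'\rfloor},\\
\sum_{\bskappa}2^{X\theta/(1-\theta)}&\le2^{sL}(1+2^{\theta/(1-\theta)-sB})^{\lfloor L/B'\rfloor},
\end{align*}
the second by direct counting. By H\"older's inequality, $\sum\Pi^\theta$ is at most the first sum to the power $\theta$ times the second to the power $1-\theta$. As $s\ge2$, we can fix $B$ with $\theta2^{-B'-2}>2^{\theta/(1-\theta)-sB}$. Then $\sum\Pi^\theta\lesssim2^{L(s(1-\theta)-\eta)}$ for some $\eta>0$, and Lemma~\ref{lem:reduce} applies.
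\end{proof}

\section{Explicit examples}\label{sec:ex}

\subsection{Half-spaces in general position}

For $0<\rho<2$ there is a closed-form bound
\begin{equation}\label{eqn:closed}
P(\rho)\le\log_2\bigl(\cos^\rho(\pi/8)+\sin^\rho(\pi/8)\bigr).
\end{equation}
To see this, put $z=\cos^2(\pi t)\sin^2(\pi t)$. The identity $x^{\rho/2}=c_\rho\int_0^\infty\frac{x}{x+\lambda}\lambda^{\rho/2-1}\rd\lambda$, with $c_\rho>0$, gives
$$\phi_\rho(t)=c_\rho\int_0^\infty\Bigl(2-\frac{\lambda+2\lambda^2}{z+\lambda+\lambda^2}\Bigr)\lambda^{\rho/2-1}\rd\lambda,$$
which is concave in $z$. The values of $z$ at $t$ and $t+1/4$ add up to $1/4$. So the average of $\phi_\rho(t)$ and $\phi_\rho(t+1/4)$ is at most $\phi_\rho(1/8)$. Averaging $\prod_{i<L}\phi_\rho(2^it)$ successively over digits $2,3,\dots,L+1$ of $t$ proves \eqref{eqn:closed}.

Inserting \eqref{eqn:closed} into \eqref{eqn:pressure} gives the following lower bounds for $\alpha=0$. The upper bounds come from $s_*\ge1+hs$.
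\begin{center}
\begin{tabular}{rcccc}
$s$&$\gamma_0$&$\rho$&lower bound on $\gamma_*$&upper bound on $\gamma_*$\\\hline
3&0.6667&1.750&0.6687&0.6872\\
5&0.6000&1.625&0.6164&0.6321\\
10&0.5500&1.765&0.5676&0.5761\\
20&0.5250&1.862&0.5371&0.5412
\end{tabular}
\end{center}
For every fixed $\alpha$, Lemma~\ref{lem:gamma} shows that $(\gamma_*-1/2)/(\gamma_0-1/2)\to1/h\approx1.794$ as $s\to\infty$.

\subsection{A kink along the diagonal}

Special hyperplanes can gain much more. Let $f(\bsx)=(x_1-x_2)_+^\alpha$ on $[0,1]^2$ with $\alpha\in\natu_0$. Let $f_0$ equal $(x_1-x_2)^\alpha$ on $\{x_2<1/2\le x_1\}$ and $0$ elsewhere. Sorting points by the first digit in which $x_1$ and $x_2$ differ gives, almost everywhere,
$$f(\bsx)=\sum_{L\ge0}2^{-(\alpha+1)L}\sum_{\kappa<2^L}\wal_{(\kappa,\kappa)}(\bsx)\,f_0(\{2^Lx_1\},\{2^Lx_2\}).$$
The function $f_0$ is a polynomial times a Walsh polynomial, so $\hat f_0\in\ell^p$ for all $p>0$ by Remark~\ref{rmk:smooth}. The coefficients of term $L$ have $\ell^p$ norm $2^{L(1/p-\alpha-1)}\Vert\hat f_0\Vert_{\ell^p}$. Hence $\hat f\in\ell^p$ for all $p>1/(\alpha+1)$, and the RMSE is $O(n^{-\alpha-1+\epsilon})$ when $r>2\alpha+2$. This is the rate found in \cite{Pan} for a one-dimensional kink. For $\alpha=1$ the exponent is $2$, while $\gamma_0=5/4$.

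\section{Discussion}\label{sec:disc}

An observed rate for the median need not reveal smoothness. Suppose linear rules attain a rate above $\gamma_0$ on some normed space. By Lemma~\ref{lem:linear}, the norm of $f_{\bsa,b}$ in that space cannot be square integrable in $(\bsa,b)$. For $s\ge3$ the median attains such a rate in mean square all the same.

Our lower bound has two limitations. It is averaged over the offset, and it takes $r$ fixed. We have not excluded a further gain when $r$ grows like $m$. The exponent $\gamma_*$ is given by an infimum with explicit two-sided bounds, and we have no closed form for it. The constants depend on $s$ and the generic gain is small in low dimensions, so it may be hard to observe at practical sample sizes. We also do not claim that the median is optimal among nonlinear methods, since an algorithm that knows the form of the integrand can locate the hyperplane directly.

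In the plane, rational slopes gain by Theorem~\ref{thm:rational}. The inequality $1+2h>2$ suggests that almost every slope has exponent exactly $\gamma_0$, but we have not proved this. It is also open whether any gain survives when the hyperplane is replaced by a curved surface.

\begin{thebibliography}{99}
\bibitem{Alex} R.~Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica}, 10:115--136, 1990.
\bibitem{Bour} J.~Bourgain. M\"obius--Walsh correlation bounds and an estimate of Mauduit and Rivat. \emph{Journal d'Analyse Math\'ematique}, 119:147--163, 2013.
\bibitem{BCT} L.~Brandolini, L.~Colzani, and G.~Travaglini. Irregularities of distribution for bounded sets and half-spaces. arXiv:2209.11435, 2022.
\bibitem{CMS} B.~Chazelle, J.~Matou\v{s}ek, and M.~Sharir. An elementary approach to lower bounds in geometric discrepancy. \emph{Discrete \& Computational Geometry}, 13:363--381, 1995.
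\bibitem{FM} E.~Fouvry and C.~Mauduit. Sommes des chiffres et nombres presque premiers. \emph{Mathematische Annalen}, 305:571--599, 1996.
\bibitem{GSM} T.~Goda, K.~Suzuki, and M.~Matsumoto. A universal median quasi-Monte Carlo integration. \emph{SIAM Journal on Numerical Analysis}, 62(1):533--566, 2024.
\bibitem{HW} Z.~He and X.~Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. \emph{SIAM Journal on Numerical Analysis}, 53(5):2488--2503, 2015.
\bibitem{KP} J.-P. Kahane and J.~Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Advances in Mathematics}, 22:131--145, 1976.
\bibitem{Liu} Y.~Liu. Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis. arXiv:2405.05181, 2024.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
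\bibitem{Pan} Z.~Pan. Automatic optimal-rate convergence of randomized nets using median-of-means. arXiv:2411.01397, 2024.
\bibitem{PanDim} Z.~Pan. Dimension-independent convergence rates of randomized nets using median-of-means. arXiv:2505.13815, 2025.
\bibitem{PO1} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of one dimensional randomized nets using the median-of-means. \emph{Mathematics of Computation}, 92(340):805--837, 2023.
\bibitem{PO2} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. \emph{Mathematics of Computation}, 93(349):2265--2289, 2024.
\bibitem{Shan} C.~E. Shannon. A mathematical theory of communication. \emph{Bell System Technical Journal}, 27:379--423, 623--656, 1948.
\bibitem{YZP} Z.~Ye, C.~Zhu, and Z.~Pan. Robust high-dimensional integration using medians of coarsely scrambled Sobol' sequences. arXiv:2609.05979, 2026.
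\end{thebibliography}
\end{document}
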